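# Sharp Second-Order Efficiency Bounds and a Critical Labeled Proportion in Prediction-Powered Causal Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

This study determines how closely any estimator can approach the efficiency bound of prediction-powered causal inference. We observe $\rho N$ labeled and $(1-\rho)N$ unlabeled units, and we estimate the mean outcome under a mixture of the two regressor laws. We first derive the exact order of the minimax excess of the mean squared error over the bound. The regression function and the density ratio are Hölder, and the regressor density need not be smooth. There are four regimes. When the ratio is sufficiently smoother than the regression function, the exponent jumps at an explicit labeled proportion $\rho^*$, although the efficiency bound is analytic in $\rho$. Below $\rho^*$, every estimator pays for learning the regression function. Above $\rho^*$, the exponent does not depend on the smoothness of that function, and the bound is met uniformly over all bounded regression functions. Then, near the same-population case, we obtain the exact second-order constant, which decreases to zero at the transition. A debiased ridge Riesz regression attains all these bounds. For the average treatment effect in the one-sample scenario, we obtain three regimes and no transition.

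## 1 Introduction

This study asks how far an efficient semi-supervised estimator can still be improved. Kato (2026) considers $n$ labeled and $m$ unlabeled observations and derives the efficiency bound $V$ for linear functionals of a regression function. He shows that debiased machine learning (DML) attains the bound under a product-rate condition, and calls the framework prediction-powered causal inference (PPCI).

Write $N=n+m$ and $\rho=n/N$. The leading term $V/N$ of the mean squared error (MSE) cannot be lowered uniformly, so we study the next term. We measure it by the *deficiency* $N^2\,\mathrm{MSE}-NV$. When it is $o(N)$, the deficiency is proportional to the number of additional observations needed to bring the MSE down to $V/N$ (Hodges and Lehmann, 1970). We find that its minimax order can change polynomially under an arbitrarily small change in $\rho$.

For example, suppose that the target is the mean outcome in the unlabeled population, and that the two populations happen to coincide. A component $e$ of the regression function that is left unlearned adds $\mathrm{Var}(e)/n$ to the variance. The efficiency bound allows $\mathrm{Var}(e)/m$ for the same component. Hence, leaving it unlearned saves variance when $n>m$. The analyst does not know that the populations coincide, and under a shift the unlearned component also causes bias. We identify when the saving can pay for this bias at every law in the model.

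### 1.1 Contribution

**Second-order efficiency bound.** For the covariate shift functional in the two-sample scenario, we give matching lower and upper bounds on the minimax deficiency, without logarithmic factors (Theorem 3.1). They cover all smoothness indices with $s_\alpha+s_\gamma>d/2$, and they identify the critical proportion $\rho^*$.

**Optimal estimators.** The bounds are attained by ridge Riesz regression with a U-statistic correction. In two of the four regimes, the tuning offsets squared bias against variance saved relative to $V$.

**Exact constant.** Near the same-population case, we compute the leading constant below the transition and show that it vanishes at the transition (Theorem 5.1).

**One-sample scenario.** We obtain the order of the minimax deficiency for the average treatment effect (ATE), including the fully labeled case (Theorem 6.1).

### 1.2 Related Work

Second-order minimax theory in semiparametric models was developed by Golubev and Härdle (2000) for partial linear models and by Dalalyan et al. (2006) for shift estimation. There the second term is a nonparametric risk of the type found by Pinsker (1980). Butucea and Méziani (2011) bound the second term from above for a quadratic functional of a Gaussian sequence. Their exponent agrees with the second row of Theorem 3.1 when $s_\alpha=s_\gamma$. Kim et al. (2024) give a second-order lower bound for semi-supervised estimation of a squared mean.

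For doubly robust functionals, Rothe and Firpo (2019) and Velez (2026) study higher-order properties of particular estimators. Newey and Robins (2018) construct estimators with fast remainder rates, and we compare with their benchmark in Section 3.2. Liu et al. (2026) show that DML can be asymptotically inadmissible in structure-agnostic models. We know of no earlier matching second-order bounds for the functionals studied here, and of no earlier transition in the labeled proportion. The variance saving in our example reflects a known first-order fact: knowledge of the density ratio can lower the efficiency bound (Hahn, 1998; Chen et al., 2008).

Several tools are borrowed. Our correction is a higher-order influence function estimator in the sense of Robins et al. (2008) and Mukherjee et al. (2017). One lower bound uses the correlated bumps of Robins et al. (2009), who established the root-$N$ threshold $s_\alpha+s_\gamma=d/2$. Another uses the universal least favorable submodel of van der Laan and Gruber (2016). Trading imbalance against the norm of the weights is the principle behind minimax linear estimation (Hirshberg and Wager, 2021).

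## 2 Setup

### 2.1 Parameter of Interest

Let $(X,Y)\sim P$ and $\widetilde X\sim Q$, with $X,\widetilde X\in[0,1]^d$. Put $\gamma(x)=E_P[Y\mid X=x]$ and $r=dQ/dP_X$. For a known $\kappa\in[0,1)$ and $\bar\kappa=1-\kappa$, the target is
$$\theta=\kappa E_P[\gamma(X)]+\bar\kappa E_Q[\gamma(\widetilde X)].$$
This is the covariate shift example of Kato (2026). Its Riesz representer is $\alpha=\kappa+\bar\kappa r$.

### 2.2 Observations

We observe $n=\rho N$ draws from $P$ and $m=(1-\rho)N$ draws from $Q$, all independent, with $\rho\in(0,1)$ fixed.

For $s>0$, let $\mathcal H^s(L)$ be the Hölder ball of radius $L$. Its members have bounded derivatives up to order $\lceil s\rceil-1$, and those of the highest order are Hölder with exponent $s-\lceil s\rceil+1$. Let $\mathcal H^0(L)$ contain all measurable functions bounded by $L$.

**Assumption 2.1 (Model).** Fix $s_\alpha,s_\gamma\ge0$ with $s_+:=s_\alpha+s_\gamma>d/2$. Fix $R>1$ and $L\ge L_0$, where $L_0=L_0(d,R,s_\alpha,s_\gamma)$ is sufficiently large. The model $\mathcal M$ consists of all $(P,Q)$ such that:

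1. $P_X$ has a Lebesgue density $p$ with $L^{-1}\le p\le L$.
2. $r\in\mathcal H^{s_\alpha}(L)$ and $L^{-1}\le r\le R$.
3. $\gamma\in\mathcal H^{s_\gamma}(L)$, and $\mathrm{Var}(Y\mid X)$ is an unknown constant $\sigma^2\in[L^{-1},L]$.

### 2.3 Goal

The efficiency bound of Kato (2026) is
$$V=\frac{\sigma^2}{\rho}E_P[\alpha^2]+\frac{\kappa^2}{\rho}\mathrm{Var}_P(\gamma)+\frac{\bar\kappa^2}{1-\rho}\mathrm{Var}_Q(\gamma).$$
We seek the minimax deficiency
$$\mathcal D_N(\mathcal M)=\inf_{\widehat\theta}\sup_{(P,Q)\in\mathcal M}\big\{N^2E(\widehat\theta-\theta)^2-NV\big\}.$$
The infimum is over all estimators, regular or not. Each law is compared with its own bound $V$.

**Notation.** We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(P_X)$, and $q=rp$. Positive constants $c,C$ may depend on the fixed parameters, but not on $N$ or the law. Bounds are asserted for large $N$. Numbers of cells are rounded down to $d$th powers.

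## 3 Second-Order Efficiency Bound in the Two-Sample Scenario

### 3.1 Critical Proportion

Define
$$H(r)=\frac{(\kappa+\bar\kappa r)^2}{\rho}-\Big(\frac{\kappa^2}{\rho}+\frac{\bar\kappa^2r}{1-\rho}\Big),\qquad \rho^*=\frac{2\kappa+\bar\kappa R}{1+\kappa+\bar\kappa R}.$$
The first term of $H$ is the variance cost of an unlearned component of $\gamma$ at a point with density ratio $r$. The term in parentheses is what $V$ allows for that component.

If $\rho<\rho^*$, then $H(R)>0$. If $\rho>\rho^*$, then $H\le-c$ on $[L^{-1},R]$. Also, $\rho^*>(1+\kappa)/2>\kappa$. For $\kappa=0$, the condition $\rho>\rho^*$ reads $n>Rm$.

### 3.2 Efficiency Bound

Our main result follows. All proofs are in the appendices.

**Theorem 3.1 (Minimax deficiency).** Under Assumption 2.1, $\mathcal D_N(\mathcal M)\asymp N^\beta$, where $\beta$ is given by the table.

| Regime | Smoothness | Labeled proportion | $\beta$ |
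|---|---|---|---|
| I | $s_\alpha<s_\gamma-d/2$ | any | $d/(2s_\gamma)$ |
| II | $s_\gamma-d/2\le s_\alpha\le s_\gamma+d/2$ | any | $2d/(2s_\alpha+2s_\gamma+d)$ |
| III | $s_\alpha>s_\gamma+d/2$ | $\rho<\rho^*$ | $d/(2s_\gamma+d)$ |
| IV | $s_\alpha>s_\gamma+d/2$ | $\rho>\rho^*$ | $d/(2s_\alpha)$ |

The upper bounds are Proposition 4.3. The lower bounds are the two parts of the next result, in which $N^{d/0}=\infty$.

**Proposition 3.2 (Lower bounds).** Suppose that Assumption 2.1 holds.

(i) For every $\rho$, $\mathcal D_N(\mathcal M)\ge c\min\{N^{d/(2s_\alpha)},N^{d/(2s_\gamma)},N^{2d/(2s_++d)}\}$.

(ii) If $\rho<\rho^*$, then $\mathcal D_N(\mathcal M)\ge cN^{d/(2s_\gamma+d)}$.

Taking $s_\gamma=0$ moves the transition to the first order.

**Corollary 3.3 (Arbitrary bounded regression functions).** Let $s_\gamma=0$ and $s_\alpha>d/2$. Then $\inf_{\widehat\theta}\sup_{\mathcal M}\{NE(\widehat\theta-\theta)^2-V\}$ tends to zero if $\rho>\rho^*$. It stays above a positive constant if $\rho<\rho^*$.

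**Remark (Comparison with earlier rates).** Up to logarithms, the Hölder nuisance rates in Kato (2026) bound the squared drift of DML, multiplied by $N^2$, by $N^{d/(2s_\alpha+d)+d/(2s_\gamma+d)}$. This exponent exceeds $\beta$ in every regime.

The fastest known remainder rate cited by Newey and Robins (2018), with $k$ series terms, is
$$\Delta^*=\sqrt N k^{-s_+/d}+k^{-s_\gamma/d}+k^{-s_\alpha/d}+\sqrt{k/N}.$$
It suggests a deficiency of order $N\min_k(\Delta^*)^2$. Theorem 3.1 shows that this order is optimal in regimes II and III and polynomially too large in regimes I and IV.

For example, let $d=2$, $s_\gamma=1$ and $s_\alpha=10$. The two earlier exponents are $13/22$ and $1/2$. The minimax exponent falls from $1/2$ to $1/10$ as $\rho$ crosses $\rho^*$.

### 3.3 Second-Order Optimal Estimators

**Ridge Riesz regression.** Let $\mathcal V$ be a finite-dimensional function space that contains the constants, and let $\phi$ be a vector of basis functions. Let $\Omega$ be a nonnegative quadratic form on $\mathcal V$ with $\Omega(1)=0$, and let $\Lambda$ be its matrix. Define
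$$\mathcal Su=\arg\min_{v\in\mathcal V}\{\|u-v\|^2+\Omega(v)\},\qquad |u|_*^2=\|u-\mathcal Su\|^2+\Omega(\mathcal Su).$$
Thus, $\mathcal S\alpha$ is the population version of squared-loss semi-supervised Riesz regression with a ridge penalty. Put $\Xi(x)=I-\Lambda-\phi(x)\phi(x)^\top$ and $M=E_P[\Xi(X)]$. The corresponding weighted mean is
$$\theta_{\mathcal S}=E_P[(\mathcal S\alpha)(X)Y]=\kappa E_P[Y]+\bar\kappa E_Q[\phi]^\top(I-M)^{-1}E_P[\phi(X)Y].$$

**Debiasing.** We expand the inverse in powers of $M$ and estimate each term without bias:
$$\widehat\theta=\frac\kappa n\sum_{i=1}^nY_i+\frac{\bar\kappa}{m}\sum_{l=1}^m\phi(\widetilde X_l)^\top\sum_{j=0}^{J}\mathbb U_n\big[\Xi(X_1)\cdots\Xi(X_j)\phi(X_0)Y_0\big].\tag{1}$$
Here $J=\lceil\log^2N\rceil$, and $\mathbb U_n$ averages over ordered tuples of distinct labeled observations.

**Local dictionary.** Let $s=\max(s_\alpha,s_\gamma)$ and $\ell=\lceil s\rceil-1$. Partition $[0,1]^d$ into $k=h^{-d}$ cubes $\Delta$ of side $h$, with lowest corners $x_\Delta$. Let $\mathcal V$ consist of the functions that equal $\sum_{|\nu|\le\ell}u_{\Delta,\nu}z^\nu$ on each $\Delta$, where $z=(x-x_\Delta)/h$. For a constant $A\ge1$, set
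$$\Omega(u)=\frac1k\sum_\Delta\sum_{1\le|\nu|\le\ell}\omega_{|\nu|}^2u_{\Delta,\nu}^2,\qquad\omega_j=(Ah)^{s-j}.\tag{2}$$
We use the basis $c_1\sqrt k\,z^\nu\mathbf 1_\Delta$. For a sufficiently small constant $c_1$, the matrix $I-M$ is block diagonal with eigenvalues in $[c,1]$.

## 4 Theoretical Properties

We analyze (1) under a condition that also covers the trigonometric dictionary used for Section 5.

**Assumption 4.1 (Localized dictionary).** We have $k\to\infty$, $k\le N^{1-c}$ and $\|M\|_{\rm op}<1$. There are a constant $c_*<1$ and a symmetric kernel $\Gamma\ge0$ such that, uniformly over the model,
$$\sup\Gamma\le Ck,\qquad\sup_x\int\Gamma(x,y)\,dy\le C,\qquad|\phi(x)^\top M^j\phi(y)|\le Cc_*^j\,\Gamma(x,y)\quad(j\ge0).$$

The local dictionary satisfies the kernel conditions with $\Gamma(x,y)=k\mathbf 1\{x,y\text{ share a cell}\}$.

Write $g=\mathcal S\gamma$, $w=\mathcal Sr$ and $e=\gamma-g$. Define
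$$V_{\mathcal S}=\frac1\rho\mathrm{Var}_P\{\kappa Y+\bar\kappa w(X)(Y-g(X))\}+\frac{\bar\kappa^2}{1-\rho}\mathrm{Var}_Q(g),\qquad\mathcal E=N(\theta_{\mathcal S}-\theta)^2+V_{\mathcal S}-V.$$
The next two lemmas use the boundedness and variance conditions of the model, but not its smoothness conditions.

**Lemma 4.1 (Risk expansion).** Under Assumption 4.1, uniformly over the model,
$$N^2E(\widehat\theta-\theta)^2-NV=N\mathcal E+W+o(k).$$
Here $W/N^2$ is the variance of the order-two Hoeffding component of $\widehat\theta$, and $W\le Ck$.

**Lemma 4.2 (Signed variance comparison).** Let $c_\kappa=2\bar\kappa(\kappa-\rho)/\{\rho(1-\rho)\}$. Under Assumption 4.1,
$$\mathcal E\le N|r|_*^2|\gamma|_*^2-c|r|_*^2+C|r|_*|\gamma|_*+\langle H(r)e,e\rangle+c_\kappa\langle e,rg\rangle.\tag{3}$$

In regime I, the second term of (3) absorbs the first. In regime IV, the last two terms absorb it. The graded weights in (2) are what allow us to control the last term in both cases.

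**Proposition 4.3 (Upper bounds).** Under Assumption 2.1, there are choices of $A$ and $k$ for which (1), with the local dictionary, has deficiency at most $CN^\beta$ uniformly over $\mathcal M$.

## 5 Exact Constant near the Same-Population Case

For $j\in\mathbb Z^d$, let $\psi_j(x)=\cos(2\pi j^\top x)+\sin(2\pi j^\top x)$. These functions form an orthonormal basis of $L^2([0,1]^d)$. Write $u_j=\int u\psi_j$ and $|u|_s^2=\sum_j|j|^{2s}u_j^2$.

**Assumption 5.1 (Local model).** Fix $\sigma,L,s_\gamma>0$ and $s_\alpha>s_\gamma+d/2$. For small $\delta>0$, the model $\mathcal M_\delta$ consists of all $(P,Q)$ with
$$\|p-1\|_\infty\le\delta,\quad|r|_{s_\alpha}\le\delta,\quad|\gamma|_{s_\gamma}\le L,\quad\|\gamma\|_\infty\le L,\quad\mathrm{Var}(Y\mid X)=\sigma^2.$$

Let $\chi=|\kappa-\rho|/(1-\rho)$. Then $\chi<1$ exactly when $\rho<(1+\kappa)/2$, which is the value of $\rho^*$ at $R=1$. In that case, define
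$$\lambda(\xi)=\min\Big\{1,\sqrt{\chi^2+(1-\chi^2)|\xi|^{2s_\gamma}}\Big\},$$
$$I_1=\int_{\mathbb R^d}|\xi|^{2s_\gamma}\frac{1-\lambda}{\lambda}\,d\xi,\qquad I_2=\int_{\mathbb R^d}(1-\lambda)\Big(1-\frac{\chi^2}{\lambda}\Big)d\xi,$$
$$C^*=\frac{(1-\rho)\sigma^2}{\rho^2}\,I_2\Big(\frac{\rho L^2}{\sigma^2I_1}\Big)^{d/(2s_\gamma+d)}.$$
For $\chi\ge1$, set $C^*=0$.

**Theorem 5.1 (Exact second-order constant).** Under Assumption 5.1,
$$\lim_{\delta\downarrow0}\liminf_{N\to\infty}\frac{\mathcal D_N(\mathcal M_\delta)}{N^{d/(2s_\gamma+d)}}=\lim_{\delta\downarrow0}\limsup_{N\to\infty}\frac{\mathcal D_N(\mathcal M_\delta)}{N^{d/(2s_\gamma+d)}}=C^*.$$

**Remark (Efficiency gain).** For equal populations and $\kappa=\rho$, Kato (2026) finds that unlabeled data reduce the bound by $(1/\rho-1)\mathrm{Var}(\gamma)$. Here $\chi=0$, and $\mathcal D_N/N$ is, in the limit above, $(1/\rho-1)$ times Pinsker's minimax risk for estimating $\gamma$ from $n$ labels.

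As $\chi\uparrow1$, we have $I_1\asymp1-\chi$ and $I_2\asymp(1-\chi)^2$. Hence, $C^*$ vanishes at the transition like $\{(1+\kappa)/2-\rho\}^{(4s_\gamma+d)/(2s_\gamma+d)}$.

## 6 Second-Order Efficiency Bound in the One-Sample Scenario

We now observe $N$ independent copies of $(Z,D,S,SY)$. Here $Z\in[0,1]^d$ is a covariate, $D\in\{0,1\}$ is a treatment, and $S$ is a labeling indicator with $Y\perp S\mid(D,Z)$. For $a\in\{0,1\}$, put
$$\gamma_a(z)=E[Y\mid D=a,Z=z],\qquad r_a(z)=1/\Pr(S=1,D=a\mid Z=z).$$
The ATE is $E[\gamma_1(Z)-\gamma_0(Z)]$. For constant noise variance, its efficiency bound is $V^{\rm OS}=\sigma^2E[r_1+r_0]+\mathrm{Var}(\gamma_1-\gamma_0)$.

**Assumption 6.1 (One-sample model).** Fix $\rho\in(0,1]$, indices with $s_+>d/2$, and a sufficiently large $L$. In $\mathcal M^{\rm OS}$, $\Pr(S=1)=\rho$, $r_a\in\mathcal H^{s_\alpha}(L)$ and $\gamma_a\in\mathcal H^{s_\gamma}(L)$. The density of $Z$ and the constant $\sigma^2=\mathrm{Var}(Y\mid D,Z)$ lie in $[L^{-1},L]$.

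**Theorem 6.1 (Minimax deficiency for the ATE).** Under Assumption 6.1, the minimax deficiency relative to $V^{\rm OS}$ has order $N^{d/(2s_*)}$ for every $\rho$, where
$$s_*=\operatorname{median}\Big\{s_\gamma,\ \frac{s_\alpha+s_\gamma}2+\frac d4,\ s_\gamma+\frac d2\Big\}.$$

These are the exponents of regimes I–III. Regime IV is absent because an unlearned component of $\gamma_1$ enters the variance with weight $r_1>1$, whereas the bound gives it weight one.

## 7 Conclusion

We determined the order of the smallest uniform excess over the PPCI efficiency bound, and its exact constant near the same-population case. The transition requires a mixture weight $\kappa$ that differs from the sampling proportion $\rho$, since $\kappa=\rho$ always gives $\rho<\rho^*$.

Our results assume homoskedastic noise, and the estimators use the smoothness indices and model constants. When $s_\alpha>s_\gamma+d/2$, we do not determine the order at the single value $\rho=\rho^*$.

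## A Proofs for Section 3

For any prior on the model, $\mathcal D_N$ is at least $N^2$ times the Bayes risk, minus $N$ times the prior mean of $V$. In this appendix, the noise is $N(0,1)$.

We use the van Trees inequality (Gill and Levit, 1995). Consider a smooth family with Fisher information $I_t$ and target $\theta_t$. Let $t$ have a smooth prior density on a compact interval, vanishing at its ends, with finite information $I_\pi$. Then, for every real $v$,
$$E(\widehat\theta-\theta_t)^2\ge\frac{(E\dot\theta_t)^2}{EI_t+I_\pi}\ge2vE\dot\theta_t-v^2(EI_t+I_\pi).\tag{A.1}$$

Fix $\varphi\in C_c^\infty((0,1)^d)$ that is odd under $z_1\mapsto1-z_1$ and has $\int\varphi^2=1$. Split a fixed cube $B$ into $k$ equal cells, and let $\varphi_j$ be $\varphi$ transported to cell $j$ without changing its height. For independent uniform signs $\zeta_j$, put $\varphi_\zeta=\sum_j\zeta_j\varphi_j$. Its $\mathcal H^s$ norm is at most $Ck^{s/d}$.

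### A.1 Proof of Proposition 3.2(i)

Take $B=[0,1]^d$. Let $u$ be a uniform sign, and let $t$ have a prior on $[-1,1]$ as in (A.1), with $u,t,\zeta$ independent. Set
$$p=1,\qquad r=1+a\varphi_\zeta,\qquad\gamma=t+ub\varphi_\zeta.$$
These laws lie in $\mathcal M$ if $0<a\le ck^{-s_\alpha/d}$ and $0<b\le ck^{-s_\gamma/d}$. They satisfy
$$\theta=t+\bar\kappa abu,\qquad V\le1/\rho+C(a^2+b^2).$$

Let $\widehat t$ and $\widehat u$ be the posterior means. Reflecting every labeled regressor within its cell maps the law of the data under $(t,u,\zeta)$ to its law under $(t,-u,\zeta)$. The reflection therefore fixes $\widehat t$ and changes the sign of $\widehat u$, so $E[(t-\widehat t)(u-\widehat u)]=0$. Applying (A.1) conditionally on $(u,\zeta)$ shows that the Bayes risk is at least
$$\frac1{n+I_\pi}+\bar\kappa^2a^2b^2\,E(u-\widehat u)^2.\tag{A.2}$$

Next, condition on $t$ and on the cell memberships, whose law does not depend on the parameters. Given $u$, the cells are then independent. Suppose that cell $j$ contains $n_j$ labeled and $m_j$ unlabeled points. Let $A_\pm$ be the density of its unlabeled data when $\zeta_j=\pm1$, and let $B_\pm$ be that of its labeled data when $u\zeta_j=\pm1$.

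The density in the cell under $u=\pm1$ is $f_\pm=(A_+B_\pm+A_-B_\mp)/2$. Hence,
$$\int(\sqrt{f_+}-\sqrt{f_-})^2\le\int\frac{(f_+-f_-)^2}{f_++f_-}=\frac12\int\frac{(A_+-A_-)^2}{A_++A_-}\int\frac{(B_+-B_-)^2}{B_++B_-}\le Cm_ja^2\,n_jb^2.$$
The last step bounds each integral by twice a squared Hellinger distance, which is subadditive over products.

Put $x=Na^2$ and $y=Nb^2$. Summing over cells and averaging over memberships bounds the squared Hellinger distance between $u=1$ and $u=-1$ by $Cxy/k$. If $xy=\eta k$ for a small constant $\eta$, the total variation distance is at most $1/2$. Then $E(u-\widehat u)^2\ge1/2$, and (A.2) yields
$$\mathcal D_N\ge\bar\kappa^2xy/2-C(1+x+y).\tag{A.3}$$
This is at least $ck$ once $x$ and $y$ both exceed a large constant $C_0$.

Let $k$ be $c_2$ times the minimum in the proposition. The largest admissible values of $x$ and $y$ are $x^*=c^2Nk^{-2s_\alpha/d}$ and $y^*=c^2Nk^{-2s_\gamma/d}$. For small $c_2$, we have $x^*,y^*\ge C_0$ and $x^*y^*\ge\eta k\ge C_0^2$. By continuity, some $(x,y)\in[C_0,x^*]\times[C_0,y^*]$ satisfies $xy=\eta k$. ∎

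### A.2 Proof of Proposition 3.2(ii)

Choose $R'\in(1,R)$ with $H(R')>0$. Fix a smooth function $\psi$ with $\int\psi=0$ and $-1/(2R)\le\psi\le1$ that equals one on a cube $B$. Start from $p_0=1$, $q_0=1+(R'-1)\psi$ and $\gamma_0=0$, and solve
$$\dot\gamma_t=\frac{\alpha_t}\rho,\qquad\dot p_t=\frac\kappa\rho\Big(\gamma_t-\int\gamma_tp_t\Big)p_t,\qquad\dot q_t=\frac{\bar\kappa}{1-\rho}\Big(\gamma_t-\int\gamma_tq_t\Big)q_t,$$
where $\alpha_t=\kappa+\bar\kappa q_t/p_t$.

We work in the Banach algebra of $C^{\lceil s_+\rceil}$ functions that are constant on $B$. The vector field is locally Lipschitz where $p>0$, so a solution exists on a fixed interval $|t|\le t_0$. Both total masses remain one. For instance, the derivative of $\int p_t$ is a multiple of $1-\int p_t$.

Let $r_t^B$ and $\alpha_t^B$ denote the values on $B$, and put $\mu_t=\int_Bp_t$. For small $t_0$, the curve satisfies the constraints of $\mathcal M$ with slack, and $\mu_t\ge c$ and $H(r_t^B)\ge c$. Let $\theta_t$ and $V_t$ be the target and the efficiency bound along the curve. Direct differentiation shows that $\dot\theta_t=V_t$ and that the sample information is $NV_t$.

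Now replace $\gamma_t$ by $\gamma_t+b\varphi_\zeta$, with $k\asymp N^{d/(2s_\gamma+d)}$, $k\le N$ and $b^2=\eta k/N$. For small $\eta$, the law stays in $\mathcal M$. Since $p_t,q_t,\gamma_t$ are constant on $B$, the target remains $\theta_t$, and the bound becomes
$$V_t+b^2\mu_t\Big(\frac{\kappa^2}\rho+\frac{\bar\kappa^2r_t^B}{1-\rho}\Big).\tag{A.4}$$

We next bound the information $I_t$ of the mixture over $\zeta$. Put $T_j=\sum_i\varphi_j(X_i)$ and $U_j=\sum_i\varphi_j(X_i)^2$. Given $\zeta$, the score for $t$ has variance $NV_t$. As a function of the data and $\zeta$, it depends on $\zeta$ only through the term $-(b\alpha_t^B/\rho)\sum_j\zeta_jT_j$.

The mixture score is the posterior mean of this score. Given $t$ and the data, the signs are independent, so
$$I_t=NV_t-\frac{b^2(\alpha_t^B)^2}{\rho^2}\sum_jE_t\big[T_j^2\,\mathrm{Var}(\zeta_j\mid t,\text{data})\big].$$
The posterior mean of $\zeta_j$ is $\tanh\{b\sum_i\varphi_j(X_i)(Y_i-\gamma_t(X_i))\}$. Given the regressors, its second moment is at most $\min(1,b^2U_j+b^4U_j^2)\le2b^2U_j$. Because $E_t\varphi_j(X)=0$,
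$$E_tT_j^2=\frac{n\mu_t}k,\qquad E_t[T_j^2U_j]\le\frac{n\mu_t}k\Big(C+\frac nk\Big).$$
Therefore,
$$I_t\le NV_t-Nb^2\mu_t(\alpha_t^B)^2(1-C\eta)/\rho.\tag{A.5}$$
Apply (A.1) with $v=1/N$ and a fixed prior on $[-t_0,t_0]$, and subtract (A.4). This gives
$$\mathcal D_N\ge Nb^2E\big[\mu_t\{H(r_t^B)-C\eta\}\big]-I_\pi\ge c\eta k-I_\pi$$
for small $\eta$. ∎

## B Proofs for Section 4

### B.1 Proof of Lemma 4.1

Put $\mathcal K_j(x,y)=\phi(x)^\top M^j\phi(y)$ and $\mathcal K=\sum_{j\ge0}\mathcal K_j$. Then $|\mathcal K|\le C\Gamma$ and $\mathcal Su(x)=\int\mathcal K(x,y)u(y)p(y)\,dy$. In particular,
$$\|\mathcal Su\|_\infty\le C\|u\|_\infty.\tag{B.1}$$

Consider the statistic that multiplies $\bar\kappa$ in (1). Write each random factor as its mean plus a centered part. Collect the terms with $i$ centered labeled factors and $l\in\{0,1\}$ centered unlabeled factors. They form a degenerate U-statistic, and different pairs $(i,l)$ give uncorrelated statistics.

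Its kernel is obtained by centering a function $F_{i,l}$ in each argument. Here $F_{i,l}$ is the sum, over $j\le J$ and over the positions of the selected factors, of the product formed as follows. Each selected factor is $\phi(\widetilde X)^\top$, $-\phi(X)\phi(X)^\top$ or $\phi(X)Y$, according to its position. Every other factor is replaced by its mean.

Each product is a chain through $\nu=i+l$ points. Consecutive points are joined by a factor $\mathcal K_{j'}$, where $j'$ is the number of unselected matrices between them. An unselected end contributes $\int\mathcal K_{j'}q$ or $\int\mathcal K_{j'}\gamma p$, which is $O(c_*^{j'})$.

Summing the geometric series over the gaps bounds $|F_{i,l}|$ by $C^\nu(1+|Y|)$ times a chain of $\nu-1$ factors $\Gamma$. Here $Y$ is the last selected outcome, if there is one. Since $\sup_x\int\Gamma^2(x,y)\,dy\le Ck$, we obtain $EF_{i,l}^2\le C^\nu k^{\nu-1}$.

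Centering and symmetrization are contractions in $L^2$. The variance of the $(i,l)$ component is therefore at most
$$\binom ni^{-1}m^{-l}EF_{i,l}^2\le k^{-1}(C\nu k/N)^\nu.$$
This gives $W\le Ck$. Since $Jk/N\to0$, the components with $3\le\nu\le J+2$ have total variance $O(k^2/N^3)=o(k/N^2)$.

For $\nu\le2$, replacing $J$ by infinity causes an error smaller than any power of $N$. The mean of $\widehat\theta$ becomes $\theta_{\mathcal S}$, and the kernels become
$$F_{0,1}=g(\widetilde X),\qquad F_{1,0}=w(X)(Y-g(X)),$$
$$F_{1,1}=\mathcal K(\widetilde X,X)(Y-g(X)),\qquad F_{2,0}=-w(X_1)\mathcal K(X_1,X_2)(Y_2-g(X_2)).\tag{B.2}$$
Together with the term $\kappa n^{-1}\sum_iY_i$, the order-one components contribute the variance $V_{\mathcal S}/N$. ∎

### B.2 Proof of Lemma 4.2

The normal equations are $\langle u-\mathcal Su,v\rangle=\Omega(\mathcal Su,v)$ for $v\in\mathcal V$, where $\Omega(\cdot,\cdot)$ is the bilinear form of $\Omega$. They imply
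$$\langle u-\mathcal Su,u'\rangle=\langle u-\mathcal Su,u'-\mathcal Su'\rangle+\Omega(\mathcal Su,\mathcal Su').$$
Thus, $|\cdot|_*$ is a seminorm, and
$$\langle u-\mathcal Su,u\rangle=|u|_*^2,\qquad|\langle u-\mathcal Su,u'\rangle|\le|u|_*|u'|_*.\tag{B.3}$$
In particular, $|\theta-\theta_{\mathcal S}|=\bar\kappa|\langle e,r\rangle|\le|r|_*|\gamma|_*$.

Since $\Omega(1)=0$, we have $E_Pw=E_Pr=1$. Expanding the variances gives
$$V_{\mathcal S}-V=\frac{\sigma^2\bar\kappa^2}\rho(\|w\|^2-\|r\|^2)+\frac{\bar\kappa^2\mathrm{Var}_P(we)+2\kappa\bar\kappa\,\mathrm{Cov}_P(\gamma,we)}\rho+\frac{\bar\kappa^2\{\mathrm{Var}_Q(e)-2\mathrm{Cov}_Q(\gamma,e)\}}{1-\rho}.$$
By the normal equations, $\|r\|^2-\|w\|^2=\|r-w\|^2+2\Omega(w)\ge|r|_*^2$.

By (B.1), $w$ and $e$ are bounded. Hence,
$$\mathrm{Var}_P(we)\le\|re\|^2+C|r|_*|\gamma|_*,\qquad\mathrm{Var}_Q(e)\le\langle re,e\rangle.$$
Both covariances equal $\langle e,r\gamma\rangle+O(|r|_*|\gamma|_*)$, and their coefficients add up to $c_\kappa$. Finally, substitute $\gamma=g+e$ and use
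$$H(r)=\frac{\bar\kappa^2r^2}\rho+\frac{\bar\kappa^2r}{1-\rho}+c_\kappa r.$$
This proves (3). ∎

### B.3 Proof of Proposition 4.3

We first establish two properties of the penalty (2).

**Approximation.** If $u\in\mathcal H^{s'}(C)$ with $0\le s'\le s$, then
$$|u|_*\le Ch^{s'}.\tag{B.4}$$
To see this, use on each cell the Taylor polynomial of degree $\lceil s'\rceil-1$, or zero if $s'=0$. Its error is $O(h^{s'})$. Its coefficients of degree $j$ are $O(h^j)$, and $\omega_jh^j\le A^sh^s$.

**Multiplication.** Let $v\in\mathcal H^s(L)$, and let $v^0$ equal $v(x_\Delta)$ on each cell $\Delta$. For $u\in\mathcal V$,
$$|(v-v^0)u|_*\le C_1A^{-(s-\ell)}\Omega(u)^{1/2}+Ch^s\|u\|_\infty,\tag{B.5}$$
where $C_1$ does not depend on $A$.

We treat the finitely many monomials separately. The constant term satisfies $|u_{\Delta,0}|\le\|u\|_\infty$, so the argument for (B.4) gives the second term of (B.5).

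For a monomial of degree $j\ge1$, approximate $v-v^0$ by its Taylor polynomial of degree $\ell-j$. The resulting product lies in $\mathcal V$. Per unit coefficient of the monomial, the approximation error is of order
$$h^{\ell-j+1}\le h^{s-j}\le A^{-(s-\ell)}\omega_j.$$
The product contains only degrees $j+i$ with $i\ge1$. Its weighted coefficients are of order
$$\omega_{j+i}h^i=A^{-i}\omega_j\le A^{-(s-\ell)}\omega_j.$$
Squaring and averaging over the cells proves (B.5).

We also record a consequence of $g=\gamma-e$ and (B.3):
$$\langle H(r)e,e\rangle+c_\kappa\langle e,rg\rangle\le C|\gamma|_*^2+C|\gamma|_*|r\gamma|_*.\tag{B.6}$$

**Regimes II and III.** Take $A=1$. The product $r\gamma$ has smoothness $\min(s_\alpha,s_\gamma)$. Lemmas 4.1 and 4.2, with (B.4) and (B.6), bound the deficiency by
$$C(N^2h^{2s_+}+Nh^{s_+}+Nh^{2s_\gamma}+k).$$
The choice $k\asymp N^\beta$ gives the claim. The one exception is regime III with $s_\gamma=0$, where $\beta=1$ and this choice is not admissible. There $k\asymp N^{2d/(2s_++d)}$ gives the required bound $CN$.

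**Regime I.** Here $s=s_\gamma>d/2$. Take $A=1$, and write
$$r\gamma=(r-w)\gamma+w\gamma^0+w(\gamma-\gamma^0).$$
The first two terms have seminorms at most $L\|r-w\|$ and $L\,\Omega(w)^{1/2}$. Together with (B.5), this gives $|r\gamma|_*\le C(|r|_*+h^s)$. Hence,
$$\mathcal E\le(CNh^{2s}-c)|r|_*^2+Ch^s|r|_*+Ch^{2s}.$$
Let $k$ be a sufficiently large multiple of $N^{d/(2s)}$, so that the first coefficient is at most $-c/2$. Maximizing over $|r|_*$ gives $\mathcal E\le Ch^{2s}\le C/N$. By Lemma 4.1, the deficiency is $O(k)$.

**Regime IV.** Here $s=s_\alpha>d/2$, $H(r)\le-c$ and $c_\kappa<0$. Since $r^0g\in\mathcal V$, the normal equations give
$$\langle e,r^0g\rangle=\Omega(g,r^0g)\ge\Omega(g)/L.$$
Thus, for some $c_3>0$ that does not depend on $A$,
$$\langle H(r)e,e\rangle+c_\kappa\langle e,r^0g\rangle\le-c_3|\gamma|_*^2.$$
By (B.1), (B.3) and (B.5),
$$|\langle e,(r-r^0)g\rangle|\le C_1A^{-(s-\ell)}|\gamma|_*^2+Ch^s|\gamma|_*.$$
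Choose $A$ so that $|c_\kappa|C_1A^{-(s-\ell)}\le c_3/2$. Since $|r|_*\le Ch^s$, inequality (3) becomes
$$\mathcal E\le(CNh^{2s}-c_3/2)|\gamma|_*^2+Ch^s|\gamma|_*.$$
Taking $k$ to be a large multiple of $N^{d/(2s)}$ again gives $\mathcal E\le C/N$ and deficiency $O(k)$. This proves Proposition 4.3 and, with Proposition 3.2, Theorem 3.1. ∎

## C Proofs for Section 5

In this appendix, $s=s_\gamma$ and $\epsilon=\sigma^2/n$. If $\chi<1$, define $K$ by $\epsilon K^{2s+d}I_1=L^2$. If $\chi\ge1$, set $K=N^{1/(2s+d)}$ and $\lambda\equiv1$. Put $k=K^d$ and $\lambda_j=\lambda(j/K)$. For $\chi<1$, the value to be established is
$$C^*N^{d/(2s+d)}=(1-\rho)\sigma^2\rho^{-2}I_2\,k.$$

### C.1 Proof of the Upper Bound in Theorem 5.1

The function $\tau^*=(1-\rho)(1-\lambda)/\bar\kappa$ is continuous and compactly supported, with values in $[0,1]$. Choose a smooth, even, compactly supported $\tau$ with $\tau^*\le\tau\le1$ and $\tau=1$ near the origin. We can make $\int\tau^2$ arbitrarily close to $\int(\tau^*)^2$.

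Put $\tau_j=\tau(j/K)$. Over the indices with $\tau_j>0$, use (1) with $\phi_j=\sqrt{\tau_j}\psi_j$ and $\Lambda=\operatorname{diag}(1-\tau_j)$. Then $\Omega(u)=\sum_j(1/\tau_j-1)u_j^2$. Constants below may depend on $\tau$, but not on $\delta$.

**The dictionary.** Let $T$ be the convolution operator on the torus with multiplier $(\tau_j)$. By Poisson summation, its kernel has $L^1$ norm at most a constant $C_\tau$, and its supremum is at most $Ck$. We have $M=\int(1-p)\phi\phi^\top$. Hence, $\|M\|_{\rm op}\le\delta$, and $\mathcal K_j$ is the kernel of $(T(1-p))^jT$.

For small $\delta$, Assumption 4.1 holds with $c_*=2C_\tau\delta$ and $\Gamma=\sum_{j\ge0}(2C_\tau)^{-j}|T|^{*(j+1)}$, where $|T|^{*j}$ denotes a convolution power of the absolute kernel. Moreover, $|\mathcal K-\mathcal K_0|\le C\delta\Gamma$.

**The term $\mathcal E$.** The penalty vanishes on frequencies $|j|\le cK$. Therefore, $|\gamma|_*\le CK^{-s}$ and $|r|_*\le CK^{-s_\alpha}=o(N^{-1/2})$. The first three terms of (3) are thus at most $o(K^{-2s})$.

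Cauchy–Schwarz and $E_Pr=1$ give $\sum_j(1+|j|)^s|(r-1)_j|\le C\delta$. It follows that $\|r-1\|_\infty\le C\delta$. Young's convolution inequality also gives $|(r-1)\gamma|_s\le C\delta$, so $|(r-1)\gamma|_*\le C\delta K^{-s}$. By (B.3), the last two terms of (3) equal
$$(H(1)-c_\kappa)\|e\|^2+c_\kappa|\gamma|_*^2+O(\delta K^{-2s}).$$

The normal equations give $e=(I-T)\gamma+T((1-p)e)$. Hence, $\|e\|^2=\sum_j(1-\tau_j)^2\gamma_j^2+O(\delta K^{-2s})$. Comparison with the ridge criterion at $p=1$ gives $|\gamma|_*^2=(1+O(\delta))\sum_j(1-\tau_j)\gamma_j^2$. Thus,
$$\mathcal E\le\sum_jG(\tau_j)\gamma_j^2+(C\delta+o(1))K^{-2s},\qquad G(x)=\frac{1-\rho}\rho\Big\{\Big(1-\frac{\bar\kappa x}{1-\rho}\Big)^2-\chi^2\Big\}.$$
The function $G$ is convex, with $G(1)=0$ and $G(\tau^*)=(1-\rho)(\lambda^2-\chi^2)/\rho$. Since $\tau^*\le\tau\le1$,
$$G(\tau_j)\le\frac{1-\rho}\rho(1-\chi^2)_+|j/K|^{2s}.$$
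Consequently,
$$N\mathcal E\le N\frac{1-\rho}\rho(1-\chi^2)_+L^2K^{-2s}+(C\delta+o(1))k.\tag{C.1}$$

**The term $W$.** Let $F_{2,0}'$ be $F_{2,0}$ with its arguments exchanged. Dropping the centering in (B.2) gives
$$W\le N^2\bar\kappa^2\Big\{\frac{EF_{1,1}^2}{nm}+\frac{EF_{2,0}^2+E[F_{2,0}F_{2,0}']}{n(n-1)}\Big\}+o(1).$$
By (B.1), $w=1+O(\delta)$ uniformly. Also, $\iint\mathcal K^2=\sum_j\tau_j^2+O(\delta k)$. Each squared kernel therefore has mean $\sigma^2\sum_j\tau_j^2+O(\delta k+k\|e\|^2)$. The cross term involves only $e(X_1)e(X_2)$, and it is $O(k\|e\|^2)=o(k)$. Hence,
$$W\le\frac{\sigma^2\bar\kappa^2}{\rho^2(1-\rho)}\,k\int\tau^2+(C\delta+o(1))k.\tag{C.2}$$

Add (C.1) and (C.2), and divide by $k$. Let $N\to\infty$, then $\delta\downarrow0$, and then $\int\tau^2\downarrow\int(\tau^*)^2$. The limit is zero if $\chi\ge1$. Otherwise, it is
$$\frac{(1-\rho)\sigma^2}{\rho^2}\Big\{(1-\chi^2)I_1+\int(1-\lambda)^2\Big\}=\frac{(1-\rho)\sigma^2}{\rho^2}I_2.\qquad∎$$

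### C.2 Proof of the Lower Bound in Theorem 5.1

**The prior.** Fix a small $\eta>0$. Let $\mathcal J=\{j:\eta K\le|j|<K\}$ if $\chi<1$, and let $\mathcal J$ be empty otherwise. All sums over $j$ below are over $\mathcal J$.

Take $r=1$, Gaussian noise, and $\gamma=t+\sum_j\gamma_j\psi_j$, with independent coefficients
$$t\sim N(0,k^{-1/2}),\qquad\gamma_j\sim N(0,v_j),\qquad v_j=\epsilon(1/\lambda_j-1).$$
Independently, let $p$ be a histogram on $k'$ equal cubes, with Dirichlet$(\nu/k',\dots,\nu/k')$ masses. Choose $k'$ and $\nu$ so that $k'/k$, $\nu/k'$ and $N/\nu$ all grow polynomially.

The prior mass outside $\mathcal M_\delta$ is smaller than every power of $N$, for the following reasons.

- The sum $\sum_j|j|^{2s}\gamma_j^2$ is a weighted chi-square variable with weights $O(1/k)$, and its mean converges to a number below $L^2$.
- The Gaussian trigonometric polynomial $\gamma$ has degree at most $K$ and polynomially small pointwise variance.
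- Concentration of gamma variables gives $\Pr(\|p-1\|_\infty>\delta)\le Ck'e^{-c\nu/k'}$.

We may restrict estimators to $[-L,L]$. By Cauchy–Schwarz, the exceptional event then contributes $o(1)$ to the Bayes deficiency. It therefore suffices to work with the untruncated prior.

Since $\kappa^2/\rho+\bar\kappa^2/(1-\rho)=1+(1-\rho)\chi^2/\rho$, the prior mean of the bound satisfies
$$EV\le\frac{\sigma^2}\rho+\Big(1+\frac{1-\rho}\rho\chi^2\Big)\sum_jv_j.\tag{C.3}$$

**Uncertainty about $p$.** Let $\bar\psi_j$ be the cellwise average of $\psi_j$. Then $\|\bar\psi_j-\psi_j\|_\infty=o(1)$ uniformly in $j$. Dirichlet conjugacy gives
$$E\,\mathrm{Var}(\theta\mid\text{data},\gamma)=\frac{\nu}{(\nu+1)(\nu+N)}\sum_jv_j\int\bar\psi_j^2=\frac{1+o(1)}N\sum_jv_j.\tag{C.4}$$
It also gives $E[\theta\mid\text{data},\gamma]=t+\sum_ja_j\gamma_j$, where
$$a_j=\frac{N}{N+\nu}\mathbb P_N\bar\psi_j.$$
Here $\mathbb P_N$ averages over all regressors. Let $\mathbb P_n$ average over the labeled regressors, and put
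$$z_j=a_j-\mathbb P_n\psi_j=(\mathbb P_N-\mathbb P_n)\bar\psi_j-\frac\nu{N+\nu}\mathbb P_N\bar\psi_j-\mathbb P_n(\psi_j-\bar\psi_j).$$
The three terms have second moments $(1+o(1))(1/n-1/N)$, $O(\nu/N^2)$ and $o(1/n)$. Thus, $Ez_j^2=(1+o(1))(1-\rho)/n$, uniformly in $j$.

**Uncertainty about $\gamma$.** Given the data, the coefficients of $\gamma$ are Gaussian. Write $\psi=(\psi_j)_{j\in\mathcal J}$. The posterior variance of $t+\sum_ja_j\gamma_j$ equals
$$\sup_{u_0,u}\Big\{2(u_0+a^\top u)-\epsilon^{-1}\mathbb P_n(u_0+u^\top\psi)^2-\sum_j\frac{u_j^2}{v_j}-\sqrt k\,u_0^2\Big\}.\tag{C.5}$$

We use the matrix Chernoff inequality (Tropp, 2012). For independent copies of a vector $\psi$ of dimension $O(k)$, with $|\psi|^2\le Ck$ and $E\psi\psi^\top\preceq(1+\eta/2)I$, the event $\mathbb P_n\psi\psi^\top\preceq(1+\eta)I$ fails with probability at most $Cke^{-c_\eta n/k}$. We apply it conditionally on $p$, which is at most $1+\eta/2$ except with negligible probability.

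On this event, choose $u_0=\epsilon-u^\top\mathbb P_n\psi$. Then $\sqrt k\,u_0^2\le2\sqrt k\,\epsilon^2+\eta|u|^2/\epsilon$ for large $N$. Therefore, (C.5) is at least
$$\epsilon-2\sqrt k\,\epsilon^2+\sup_u\Big\{2u^\top z-(1+2\eta)\sum_ju_j^2\Big(\frac1\epsilon+\frac1{v_j}\Big)\Big\}=\epsilon-2\sqrt k\,\epsilon^2+\frac\epsilon{1+2\eta}\sum_j(1-\lambda_j)z_j^2.$$
The $z_j$ are bounded, so the complementary event is negligible.

The Bayes risk is the sum of (C.4) and the mean of (C.5). Subtracting (C.3), we obtain
$$\mathcal D_N(\mathcal M_\delta)\ge\frac{(1-\rho)\sigma^2}{\rho^2}\sum_j(1-\lambda_j)\Big(\frac1{1+2\eta}-\frac{\chi^2}{\lambda_j}\Big)-o(k).$$
Divide by $k$, pass to the Riemann integral, and let $\eta\downarrow0$. ∎

## D Proofs for Section 6

### D.1 Proof of the Upper Bound in Theorem 6.1

For each arm, put $\iota_a=\mathbf 1\{S=1,D=a\}$. Use the local dictionary in $Z$, with the inner product $E[\iota_a\,u(Z)v(Z)]$. This inner product has a weight function bounded above and below, and $r_a$ represents the functional $u\mapsto E[u(Z)]$. Define $g_a,w_a,e_a$ and $|\cdot|_*$ within each arm as before.

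Estimate $E[g_a(Z)]$ by the statistic that multiplies $\bar\kappa$ in (1), with two changes. Multiply $\phi\phi^\top$ and $\phi Y$ by $\iota_a$, and take all factors, including the first, from distinct observations among the $N$. The ATE estimator is the difference between the two arms.

The proof of Lemma 4.1 applies with the one-sample Hoeffding decomposition. Components of order at least two contribute $O(k)$ to the deficiency. By (B.3), the bias in arm $a$ is at most $|r_a|_*|\gamma_a|_*$, apart from the negligible truncation error. The order-one kernel is
$$g_a+\iota_aw_a(Y-g_a)=\iota_aw_a(Y-\gamma_a)+\gamma_a+(\iota_ar_a-1)e_a-\iota_a(r_a-w_a)e_a.$$
The third term has conditional mean zero given $Z$, so it is uncorrelated with $\gamma_1-\gamma_0$. Arguing as in Lemma 4.2, we get
$$\mathcal E\le\sum_{a=0}^1\big\{(2N|\gamma_a|_*^2-\sigma^2)|r_a|_*^2+C|r_a|_*|\gamma_a|_*+C|\gamma_a|_*^2\big\}.$$
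The choices of $k$ for regimes I–III in Appendix B.3 now give the claim. ∎

### D.2 Proof of the Lower Bound in Theorem 6.1

Let $D$ be a fair coin, let $S$ be an independent Bernoulli$(\rho)$ variable, and let the noise be $N(0,1)$. Give $t_0$ and $t_1$ independent priors as in (A.1), and set $\gamma_0\equiv t_0$. The posterior of $t_0$ is independent of the other parameters. By (A.1), it contributes at least $2/(\rho N)-C/N^2$ to the Bayes risk.

**First prior.** Let $Z$ be uniform among treated units, and let it have density $1+a\varphi_\zeta$ among controls. Set $\gamma_1=t_1+ub\varphi_\zeta$, with $a,b,u$ as in Appendix A.1. These laws lie in $\mathcal M^{\rm OS}$, and the ATE is $t_1-t_0+abu/2$. The propensity score is $1/2+O(a)$, so $V^{\rm OS}\le4/\rho+C(a^2+b^2)$.

Condition on all $(D_i,S_i)$. Appendix A.1 then applies, with the labeled treated units as the labeled sample and the controls as the unlabeled sample. Jensen's inequality handles the random sample size in (A.2). We obtain (A.3) with $1/2$ in place of $\bar\kappa$, and hence the bound in Proposition 3.2(i).

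**Second prior.** Let $Z$ be uniform in both arms, and set $\gamma_1=t_1+b\varphi_\zeta$. Take $B=[0,1]^d$, with $k$ and $b^2=\eta k/N$ as in Appendix A.2. The ATE is $t_1-t_0$, and $V^{\rm OS}=4/\rho+b^2$.

Repeat the calculation leading to (A.5), with sums over labeled treated units. It bounds the mixture information for $t_1$ by $(\rho N/2)\{1-b^2(1-C\eta)\}$. Applying (A.1) with $v=2/(\rho N)$ gives a deficiency of at least
$$Nb^2\{2(1-C\eta)/\rho-1\}-C\ge\eta k/2-C$$
for small $\eta$.

The larger of the two lower bounds has order $N^{d/(2s_*)}$. ∎
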